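\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, geometry, hyperref}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\de{\delta}
\def\ep{\epsilon}
\def\la{\lambda}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cW{\mathcal{W}}
\def\qc{\mathrm{qc}}
\def\ud{u_{\mathrm{des}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title[Controllability under quasi-minimization constraints]{On approximate controllability for local and nonlocal problems with quasi-minimization constraints}
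\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which states can be reached when a load acts as the control and the state must minimize a nonconvex vectorial energy up to a tolerance $\ep$. Each state has a threshold $\tau$, the height of its relaxed energy above the convex envelope, and for $\ep<\tau$ no load makes it admissible. We prove that oscillating loads nevertheless produce admissible states arbitrarily close to it in the uniform norm. The energy density need not be convex in any sense; we assume $p$-growth and a one-sided curvature bound at infinity. In particular, for quasiconvex densities of this class, the global minimizers under smooth loads are dense in $L^p$.

We also find the sharp price of this stabilization. As the regularization parameter $\la$ vanishes, the optimal tracking cost is $O(\la)$ if $\ep>\tau$ and is of exact order $\la^{1-1/p}$ if $0<\ep<\tau$. The same law holds for nonlocal gradients with horizon $\de$ and order $s$, provided that $s$ is close to $1$ or $\ep$ exceeds a multiple of the volume of the boundary collar. The order of the latter condition is optimal.
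\end{abstract}

\maketitle

\section{Introduction}\label{Sec: intro}

The subject of this paper is the tracking problem
\begin{equation}\label{Eq: problem}
\begin{cases}
\text{minimize}\quad \cF_\la(u,g):=\dfrac1p\|u-\ud\|_{L^p}^p+\dfrac{\la}{p'}\|g\|_{L^{p'}}^{p'}\\[2mm]
\text{subject to}\quad \cW_g(u)\le\inf\cW_g+\ep,\qquad \cW_g(u):=\displaystyle\int_\Om W(Du)\,dx-\langle g,u\rangle .
\end{cases}
\end{equation}
The state $u$ is vector-valued with zero Dirichlet data, the control $g$ is a body force, and $D$ is the classical gradient or the nonlocal gradient $D^s_\de$ of \cite{BCM}. Cueto and Siktar \cite{CS} studied such problems for quasiconvex $W$ and $\ep=0$, and Siktar \cite{Sik} introduced the tolerance $\ep>0$. Those works concern existence and localization. When the controls are bounded, so is the set of admissible states \cite[Lemma 3.1]{Sik}. We ask how large this set is when every control is allowed. In other words, \emph{which targets can be tracked as $\la\to0^+$, and at what cost?}

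For a smooth convex energy one reads off the required load from the equilibrium equation. For a nonconvex energy this only makes the target a critical point. A load is a linear term, so it cannot remove an instability. Thus each target has a threshold $\tau(\ud)$ below which no control makes it admissible, and $\tau$ can be arbitrarily large even for polyconvex polynomials. If $\ep<\tau(\ud)$, a whole neighborhood of $\ud$ in the energy space is out of reach.

We show that this obstruction disappears in the topology of the cost. For the classical gradient, every smooth compactly supported target lies within uniform distance $h$ of a state that is admissible for a load of size $C/h$ (Theorem \ref{Thm: main}). It follows that even exact global minimizers are dense in $L^p$ (Corollary \ref{Cor: exact}). The size $1/h$ is optimal, and the optimal value $j_\ep(\la)$ of \eqref{Eq: problem} obeys the law (Theorem \ref{Thm: law})
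\begin{equation}\label{Eq: law}
j_\ep(\la)=O(\la)\quad\text{if }\ep>\tau(\ud),\qquad\qquad
j_\ep(\la)\asymp\la^{1/p'}\quad\text{if }0<\ep<\tau(\ud).
\end{equation}
In the second regime the optimal states converge weakly but not strongly, even when $W$ is strictly polyconvex. For $D^s_\de$, fine oscillations of the state do not reach the collar $\Om\setminus\Om_{-\de}$. We prove that \eqref{Eq: law} persists when $\ep>C|\Om\setminus\Om_{-\de}|$ or when $s$ is close to $1$. We also show that controllability can fail for $\ep<c\de$ (Proposition \ref{Prop: collar}).

The closest earlier results that we know give conditions for a given equilibrium to be a minimizer. Zhang \cite{Zha} does this for small data in nonlinear elastostatics. The papers \cite{BDDMS,BKV1,BKV2} study nonconvex integrands whose integrals are convex, in which case $\tau\equiv0$. We know of no earlier controllability result for large targets under a nonconvex minimality constraint.

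Stabilization by fast oscillations in time is a classical device in control theory, known as dither \cite{ZS}. The difficulty with a spatial dither is that it must itself be globally stable, and $W$ may have too few points of convexity to build one (Remark \ref{Rmk: contact}). We therefore let a minimization problem choose it. We subtract a convex function from a slight modification of $W$, and we design that function by optimal transport so that the resulting microstructure only uses matrices near which $W$ is almost quadratic. Such a microstructure remains stable when the target is added to it. This step is modeled on Jensen's lemma \cite[Lemma A.3]{CIL}, and the interplay between semiconcavity and rank-one convexity is familiar from \cite{BKK}. The remaining errors are absorbed by a lemma on separately convex hulls of the type proved by Matou\v{s}ek \cite{Mat}.

Section \ref{Sec: prelim} fixes the setting and collects tools. Section \ref{Sec: control} proves approximate controllability and examines its limits. Section \ref{Sec: asymptotics} derives \eqref{Eq: law}, and Section \ref{Sec: conclusion} lists what is left open.

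\section{Preliminaries}\label{Sec: prelim}

\subsection{Notation}

Let $\Om\subset\R^n$ be open and bounded, $1<p<\infty$, $p'=p/(p-1)$, and $Y=(0,1)^n$. States and controls take values in $\R^n$. We write $\|\cdot\|_q$ for the norm of $L^q(\Om)$ and $\langle g,u\rangle=\int_\Om g\cdot u\,dx$. We identify $\R^{n\times n}$ with the Euclidean space $\R^N$, $N=n^2$, whose coordinate directions are matrices of rank one. Second differences are denoted by
\[
\Delta^2_\xi f(A):=f(A+\xi)+f(A-\xi)-2f(A).
\]

For $s\in(0,1)$ and $\de>0$, let $w_\de\in C_c^\infty(B(0,\de))$ be radial, nonnegative, radially nonincreasing, and equal to $a_0>0$ on $B(0,b_0\de)$. With the normalizing constant $c_{n,s}\le C(1-s)$ of the Riesz fractional gradient $D^s$, set
\[
D^s_\de u(x):=c_{n,s}\int_{\R^n}\big(u(x)-u(y)\big)\otimes\frac{x-y}{|x-y|^{n+s+1}}\,w_\de(x-y)\,dy .
\]
The divergence $\dv^s_\de$ is defined with the same kernel. We treat two settings at once.
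\begin{itemize}
\item In the \textbf{local setting}, $U:=\Om$, $X:=W^{1,p}_0(\Om;\R^n)$, $D:=\nabla$, and $s:=1$.
\item In the \textbf{nonlocal setting}, $U:=\Om_{-\de}=\{x\in\Om:\dist(x,\partial\Om)>\de\}$ is assumed nonempty with $|\partial U|=0$, and $D:=D^s_\de$. The space $X:=H^{s,p,\de}_0(\Om_{-\de};\R^n)$ is that of \cite{Sik}. Its elements vanish outside $U$, and its norm is $\|u\|_p+\|Du\|_p$.
\end{itemize}

\subsection{Functional analytic framework}

In the nonlocal setting we use the following facts from \cite{BCM,CKS}, valid for all $\psi\in X$.
\begin{enumerate}
\item[(N1)] $D\psi=\nabla(Q^s_\de*\psi)$, where $Q^s_\de\in L^1$ has compact support in $B(0,\de)$. Hence $D\psi$ is the gradient of an element of $W^{1,p}_0(\Om;\R^n)$.
\item[(N2)] $\|\psi\|_p\le C\|D\psi\|_p$, and $C$ is independent of $s$ if $a_0=1$.
\item[(N3)] $\int_\Om S:D\psi\,dx=-\langle\dv^s_\de S,\psi\rangle$ for $S\in C_c^\infty(\Om;\R^{n\times n})$.
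\item[(N4)] $|D\psi(x)|\le a_0c_{n,s}\dist(x,U)^{-n-s}\|\psi\|_1$ for a.e.\ $x\in\Om\setminus\overline U$.
\end{enumerate}

\begin{lemma}[Oscillating states and loads]\label{Lem: lift}
Let $v_\ell$ and $S_\ell$, $0<\ell<1$, be smooth vector and matrix fields supported in a fixed compact subset of $U$. Suppose that $\ell^{-1}|v_\ell|+|\nabla v_\ell|+|S_\ell|+\ell|\nabla S_\ell|$ is uniformly bounded. Then there are $\tilde v_\ell\in C_c^\infty(U)$ and $g_\ell\in C_c^\infty(\Om)$ such that $\langle g_\ell,\psi\rangle=\int_\Om S_\ell:D\psi\,dx$ for all $\psi\in X$, and
\[
\|\tilde v_\ell\|_\infty+\|D\tilde v_\ell-\nabla v_\ell\|_\infty\le C\ell^s,\qquad\|g_\ell\|_\infty\le C\ell^{-s}.
\]
\end{lemma}

\begin{proof}
In the local setting take $\tilde v_\ell=v_\ell$ and $g_\ell=-\dv S_\ell$. In the nonlocal setting put $g_\ell=-\dv^s_\de S_\ell$ and $h_\ell=a_0^{-1}(-\Delta)^{(1-s)/2}v_\ell$. Then
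\[
|g_\ell|\le C\int_{\R^n}\frac{\min\{1,|y|/\ell\}}{|y|^{n+s}}dy\le C\ell^{-s},\qquad
|h_\ell|\le C\int_{\R^n}\frac{\min\{\ell,|y|\}}{|y|^{n+1-s}}dy\le C\ell^s,
\]
and $a_0D^sh_\ell=\nabla v_\ell$ (see \cite[(1.6)]{CKS}). Fix $\zeta\in C_c^\infty(U;\R)$ equal to $1$ on the given compact set, and let $\tilde v_\ell=\zeta h_\ell$. The operators $D^s_\de-a_0D^s$ and $h\mapsto D^s_\de(\zeta h)-\zeta D^s_\de h$ have kernels dominated by integrable functions of $x-y$. So they are bounded on $L^\infty$, which gives the estimate on $D\tilde v_\ell$.
\end{proof}

\subsection{Energies and notions of convexity}

The following is assumed throughout.

\begin{assumption}[Energy density]\label{Assump: W}
The function $W:\R^{n\times n}\to\R$ is continuous, and
\begin{equation}\label{Eq: growth}
c_w|A|^p-c_0\le W(A)\le C_w(1+|A|^p)
\end{equation}
with positive constants. Moreover, $W(A)=W_*(A)+o(|A|^p)$ as $|A|\to\infty$, where $W_*$ is continuous and
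\begin{equation}\label{Eq: semiconcave}
\nabla^2W_*\le C(1+|A|)^{p-2}\,\mathrm{Id}\quad\text{in the sense of distributions.}
\end{equation}
\end{assumption}

The bound \eqref{Eq: semiconcave} is one-sided and only restricts $W$ at infinity. Among densities satisfying \eqref{Eq: growth}, it admits all polynomials, all $C^2$ functions with $|\nabla^2W|\le C(1+|A|)^{p-2}$, and minima of finitely many of these. It also admits $\dist^p(\cdot,K)$ for compact $K$. The assumption survives the subtraction of a convex function, as long as \eqref{Eq: growth} does.

A bounded semiconcave function on a ball is Lipschitz on the concentric ball of half the radius. Hence $|\nabla W_*|\le C(1+|A|)^{p-1}$, and for every $\eta>0$
\begin{equation}\label{Eq: almostLip}
|W(A)-W(A')|\le C(1+|A|+|A'|)^{p-1}|A-A'|+\eta(|A|+|A'|)^p+C_\eta .
\end{equation}

For a continuous function $H$ on a space of matrices, with bounds of the form \eqref{Eq: growth}, the quasiconvex envelope is
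\[
H^{\qc}(A)=\inf_{z\in C_c^\infty(Y)}\int_YH(A+\nabla z)\,dy.
\]
It is quasiconvex and therefore rank-one convex \cite{Dac}. We call $\{H=H^{\qc}\}$ the \textbf{contact set} of $H$. Since $H\ge H^{\qc}$, every contact point $A$ satisfies
\begin{equation}\label{Eq: contact}
\Delta^2_\xi H(A)\ge0\quad\text{for all $\xi$ of rank one.}
\end{equation}

\begin{lemma}[Comparison on the contact set]\label{Lem: contact}
Let $f$ be quasiconvex with $-C\le f\le C(1+|A|^p)$. If $f\le H$ on the contact set of $H$, then $f(0)\le H^{\qc}(0)$.
\end{lemma}

\begin{proof}
Average the Young measure generated by a minimizing sequence for $H^{\qc}(0)$. This gives a homogeneous $W^{1,p}$ gradient Young measure $\nu$ with barycenter $0$ and $\int H\,d\nu\le H^{\qc}(0)$. By \cite{KP}, $\nu$ satisfies Jensen's inequality for $H^{\qc}$ and for $f$. The first inequality shows that $\nu$ is concentrated on the contact set. The second then gives $f(0)\le\int f\,d\nu\le\int H\,d\nu$.
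\end{proof}

A set $K$ is \textbf{$\rho$-dense in} a set $Z$ if every point of $Z$ is at distance at most $\rho$ from some point of $K$. A function is \textbf{separately convex} if it is convex in each coordinate. We prove the version of Matou\v{s}ek's result \cite{Mat} that we need. The point is that the conclusion has no error term.

\begin{lemma}[Dense sets]\label{Lem: net}
There is $C_N\ge1$ with the following property. If $K\subset\R^N$ is $\rho$-dense in $\overline B(a,C_N\rho)$, then $f(a)\le\sup_Kf$ for every separately convex $f:\R^N\to\R$.
\end{lemma}

\begin{proof}
Let $a=0$ and $\rho=1$. We argue by induction on $N\ge1$, starting from $C_1=1$. Choose $r$ with $r\sqrt{1-1/N}+C_{N-1}+1\le r$, and set $C_N=r+C_{N-1}+1$. The function $f$ is continuous and attains its maximum $m$ over $\overline B(0,r)$ at a point $y=(y',y_N)$ with $|y|=r$. After permuting and reflecting coordinates, $y_N\ge r/\sqrt N$. Suppose that $m>\sup_Kf$.

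Consider the points $k=(k',k_N)\in K$ with $|k'-y'|\le C_{N-1}+1$ and $y_N\le k_N\le y_N+2$. Their projections $k'$ are $1$-dense in $\overline B(y',C_{N-1})$, and each $(k',0)$ belongs to $\overline B(0,r)$. Convexity in the last coordinate gives
\[
f(k',y_N)\le\Big(1-\frac{y_N}{k_N}\Big)m+\frac{y_N}{k_N}f(k)\le m-\frac{y_N}{y_N+2}\Big(m-\sup_Kf\Big).
\]
The induction hypothesis, applied to $f(\cdot,y_N)$, yields $f(y)<m$. This is a contradiction.
\end{proof}

\subsection{Problem formulation}

Let $\cE(u):=\int_\Om W(Du)\,dx$ on $X$, and let $\cE:=+\infty$ on the rest of $L^p$. Put $\cW_g:=\cE-\langle g,\cdot\rangle$ and $m_g:=\inf\cW_g$. The admissible pairs and the optimal value of \eqref{Eq: problem} are
\[
\T_\ep:=\{(u,g)\in X\times L^{p'}:\cW_g(u)-m_g\le\ep\},\qquad j_\ep(\la):=\inf_{\T_\ep}\cF_\la .
\]
Let $\overline{\cE}$ be the lower semicontinuous envelope of $\cE$ in $L^p$. It equals $\cE$ when $W$ is quasiconvex \cite{CKS,Dac}. The closed convex envelope of $\cE$ is $\cE^{**}(u)=\sup_g\,(m_g+\langle g,u\rangle)$.

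\begin{definition}[Threshold]
For $u\in X$ we set $\tau(u):=\overline{\cE}(u)-\cE^{**}(u)\ge0$.
\end{definition}

Every $(u,g)\in\T_\ep$ satisfies
\begin{equation}\label{Eq: necessary}
-\tfrac12\Delta^2_\psi\cE(u)\le\cE(u)-\cE^{**}(u)\le\ep\qquad\text{for all }\psi\in X.
\end{equation}
The functional $\cE$ is continuous on $X$. So is $\cE^{**}$, being convex and locally bounded. Thus, if $\tau(\ud)>\ep$, some neighborhood of $\ud$ in $X$ contains no admissible state.

\begin{example}[Large thresholds]
Let $n=2$ and $W(A)=|A|^4+\Gamma(\det A)^2$ with $\Gamma>0$, which is polyconvex. Since $u=(u^1,u^2)$ is the midpoint of $(2u^1,0)$ and $(0,2u^2)$,
\[
\tau(u)\ge\Gamma\int_\Om(\det Du)^2dx-7\int_\Om|Du|^4dx .
\]
If $\det Du\not\equiv0$, this is positive for large $\Gamma$. Then $\tau(tu)=t^4\tau(u)$ exceeds any given tolerance for large $t$.
\end{example}

\begin{remark}[Points of convexity do not suffice]\label{Rmk: contact}
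A state has threshold zero if its gradient lies in the set where $W$ equals its convex envelope $W^{**}$. There may be no such state except $0$. Take $n=p=2$, $K=\{|A|^2\le3\det A\}$, and $W=|A|^2+\Gamma\dist^2(A,K)$. The symmetric cone $K$ spans $\R^{2\times2}$, so $W^{**}\le C|A|^2$ with $C$ independent of $\Gamma$. For large $\Gamma$, every $A\ne0$ with $W(A)=W^{**}(A)$ therefore has positive determinant. But $\int_\Om\det Du\,dx=0$ for all $u\in X$.
\end{remark}

\section{Approximate controllability}\label{Sec: control}

\subsection{A comparison density}

We will transfer minimality from an auxiliary density $H$ to $W$ by means of a pointwise inequality.

\begin{definition}[Domination]
Given $H$, we say that $A'$ \textbf{dominates} $A$ if there is a matrix $S$ with
\begin{equation}\label{Eq: dominate}
W(A'+\xi)-W(A')-S:\xi\ \ge\ H(A+\xi)-H(A)\qquad\text{for all }\xi\in\R^{n\times n}.
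\end{equation}
We write $K_A$ for the set of all $A'$ that dominate $A$ and satisfy $|A'|\le2|A|$.
\end{definition}

\begin{proposition}[Comparison density]\label{Prop: H}
For every $M\ge0$ there is a continuous $H$, with
\begin{equation}\label{Eq: Hbounds}
c|A|^p-C\le H(A)\le W(A)-c|A|^p
\end{equation}
for some $c,C>0$, that has the following property. If $A$ is a contact point of $H$ and $|B|\le M$, then $\phi(A+B)\le\sup_{K_A}\phi$ for every separately convex $\phi:\R^N\to\R$.
\end{proposition}

Step 1 of the proof finds a large subset of each distant annulus near which $W$ is almost quadratic. Steps 2 and 3 build a density $H$ whose contact points all lie in these subsets. Step 4 shows that such a point is dominated by a dense set of nearby matrices.

\begin{proof}
Let $\cA=\{1\le|A|\le2\}$ and $\cA^*=\{\frac12\le|A|\le4\}$. For a function $F$ write $F_j(A)=2^{-jp}F(2^jA)$. Put $\kappa=c_w/4$ and $\Psi(A)=\kappa|A|^p$. There is $c_1>0$ such that, for all $A\in\cA$ and $t\in(0,1)$,
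\begin{equation}\label{Eq: reserve}
\Psi(A+\xi)-\Psi(A)-\nabla\Psi(A):\xi\ \ge\
\begin{cases}2c_1|\xi|^2&\text{if }|\xi|\le1,\\ c_1t^2(1+|\xi|)^p&\text{if }|\xi|\ge t.\end{cases}
\end{equation}
Set $\theta=c_1/(40C_N^2)$. We use two small parameters: first $t\in(0,\frac18)$, and then $\eta$, which is a small multiple of $t^2$. In Steps 1--4 the constants $C$ and $C_1$ depend only on $W$, $n$ and $p$.

\smallskip
\textbf{Step 1: Good sets.} By Assumption \ref{Assump: W} and the Arzel\`a--Ascoli theorem, $(W_j)_{j\ge0}$ is precompact in $C(\cA^*)$. Let $\mathcal S$ be the compact set of its limit points. Each $f\in\mathcal S$ is Lipschitz and satisfies $\nabla^2f\le C\,\mathrm{Id}$. By Alexandrov's theorem \cite[Theorem A.2]{CIL}, $f$ has a second order Taylor polynomial $P_A$ at almost every $A$. By Egorov's theorem there are a radius $r_f\le t/2$ and a compact set $\Sigma_f\subset\{1+2t\le|A|\le2-2t\}$ with three properties. The Hessians $\nabla^2P_A$ are bounded for $A\in\Sigma_f$; we have
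\begin{equation}\label{Eq: Taylor}
|f(Z)-P_A(Z)|\le\theta|Z-A|^2\qquad\text{for }A\in\Sigma_f,\ |Z-A|\le2r_f;
\end{equation}
and the open set $O_f:=\{1-t<|A|<2+t\}\setminus\Sigma_f$ has measure at most $Ct$.

Choose $\rho_f\in(0,r_f/2]$ with
\begin{equation}\label{Eq: rho}
C_f\rho_f\le\min\{\eta,c_1r_f^2\}.
\end{equation}
Here $C_f$ is the constant appearing in Step 4, which depends only on $W$, $n$, $p$ and the bound on the Hessians. Let $\eta_f=\min\{\eta,\theta\rho_f^2\}$. Finitely many of the open balls in $C(\cA^*)$ with center $f$ and radius $\eta_f$ cover $\mathcal S$. So there are an integer $J$ and functions $f^j\in\mathcal S$, $j\ge J$, taken from a finite list, such that
\[
|W_j-f^j|<\eta_{f^j}\quad\text{on }\cA^*.
\]
We enlarge $J$ so that $2^{-j}M\le\rho_{f^j}/2$ for $j\ge J$. By \eqref{Eq: almostLip} we may also assume that
\begin{equation}\label{Eq: WjLip}
|W_j(Z)-W_j(Z')|\le(C|Z-Z'|+\eta)(1+|Z|)^p\qquad\text{for }j\ge J,\ |Z-Z'|\le1.
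\end{equation}

\smallskip
\textbf{Step 2: Gluing.} Let $d=\dist(\cdot,\cA)$. For $|A|\ge2^J$ define
\[
\widetilde W(A):=\min\big\{2^{jp}(f^j+d^2)(2^{-j}A)\ :\ j\ge J,\ 2^{-j}A\in\cA^*\big\}.
\]
The term with index $j$ differs from $W(A)+2^{jp}d^2(2^{-j}A)$ by at most $2^{jp}\eta$, and $d$ vanishes for at least one index. Hence a term can be minimal only if $d^2\le(1+8^p)\eta$, which we make smaller than $t^2/4$. It follows that $\widetilde W$ is continuous and that, for $j\ge J$,
\begin{equation}\label{Eq: glued}
|\widetilde W-W|\le C\eta|A|^p\le\tfrac\kappa2|A|^p,\qquad\widetilde W_j=f^j\ \text{ on }\{1+t\le|A|\le2-t\}.
\end{equation}
Extend $\widetilde W-W$ to $\{|A|\le2^J\}$ by $p$-homogeneity, so that the first bound holds everywhere. At a point with $|A|>2^J$, a minimal term touches $\widetilde W$ from above. Since $\nabla^2(d^2)\le2\,\mathrm{Id}$, we get
\begin{equation}\label{Eq: gluedConcave}
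\Delta^2_\xi\widetilde W_j(A)\le C_1|\xi|^2\qquad\text{if $A\in\cA$, $|2^jA|>2^J$, and $\xi$ is small enough.}
\end{equation}

\smallskip
\textbf{Step 3: Removing the bad sets.} Let $\Lambda=2(4NC_1)^N$. By Brenier's theorem \cite{Bre} there is a convex function $\varphi_f$ whose gradient pushes the measure $\Lambda\mathbf 1_{O_f}dA$ forward to Lebesgue measure on a ball centered at $0$. The radius of that ball is at most $L:=Ct^{1/N}$. We may take $\varphi_f$ to be $L$-Lipschitz on $\R^N$, with $\varphi_f(0)=0$. By construction,
\begin{equation}\label{Eq: MA}
|\partial\varphi_f(Z)|\ge\Lambda|Z|\qquad\text{for every ball }Z\subset O_f .
\end{equation}
The convex function $\Phi_f(A):=(\varphi_f(A)+7L|A|-4L)_+$ vanishes for $|A|\le\frac12$, is positive for $|A|>\frac23$, and is at most $8L|A|$. Thus
\[
\Phi(A):=\sum_{j\ge J}2^{jp}\Phi_{f^j}(2^{-j}A)
\]
is a locally finite sum of convex functions, and $0\le\Phi\le CL|A|^p$. We fix $t$ so that $CL\le\kappa$. Now define
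\[
H:=\widetilde W-\Psi-\Phi-\mu|\cdot| .
\]
For any $\mu>0$, bounds of the form \eqref{Eq: Hbounds} follow from \eqref{Eq: glued}. If $|A|\le2^J$ and $|\xi|=3\cdot2^J$, then $\Delta^2_\xi|\cdot|(A)\ge2^{J+2}$. By \eqref{Eq: contact}, we can therefore fix $\mu$ so large that $H$ has no contact point with $|A|\le2^J$.

Every contact point now has the form $2^jA$ with $A\in\cA$ and $j\ge J$. Write $f=f^j$. We claim that $A\in\Sigma_f$. Near $A$, the function $\widetilde W_j-H_j$ is the sum of $\varphi_f$ and a convex function. By \eqref{Eq: contact} and \eqref{Eq: gluedConcave}, $\Delta^2_\xi\varphi_f(A)\le C_1|\xi|^2$ for all small $\xi$ parallel to a coordinate axis. For $S\in\partial\varphi_f(A)$ and all small $\xi$, convexity then gives
\[
0\le\varphi_f(A+\xi)-\varphi_f(A)-S:\xi\le NC_1|\xi|^2 .
\]
Hence $\partial\varphi_f(B(A,r))\subset\overline B(S,4NC_1r)$ for small $r$. By \eqref{Eq: MA} and the choice of $\Lambda$, this is impossible if $A\in O_f$. The claim follows.

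\smallskip
\textbf{Step 4: Dominating matrices.} Keep $j$, $f$ and $A\in\Sigma_f$ as above, and write $P=P_A$, $\rho=\rho_f$, $e=W_j-P$. By \eqref{Eq: Taylor},
\[
|e(Z)|\le\theta(|Z-A|^2+\rho^2)\qquad\text{on }\overline B(A,2r_f).
\]
Given $A''\in\overline B(A,\rho)$, let $A'$ minimize $e+c_1|\cdot-A''|^2$ over $\overline B(A,2r_f)$. Comparison with $A''$ gives $c_1|A'-A''|^2\le2\theta|A'-A''|^2+5\theta\rho^2$, so
\begin{equation}\label{Eq: close}
|A'-A''|\le\frac{\rho}{2C_N},\qquad|A'-A|\le2\rho\le r_f .
\end{equation}
Put $S_0=\nabla^2P\,(A'-A)-2c_1(A'-A'')$, which is $O(\rho)$, and
\[
R(\xi):=W_j(A'+\xi)-W_j(A')-S_0:\xi-\big(\widetilde W_j(A+\xi)-\widetilde W_j(A)\big).
\]
By \eqref{Eq: glued}, $\widetilde W_j(A+\xi)=f(A+\xi)$ for $|\xi|\le t$. We estimate $R$ in three ranges.
\begin{itemize}
\item If $|\xi|\le r_f$, minimality gives $e(A'+\xi)-e(A')\ge-2c_1(A'-A''):\xi-c_1|\xi|^2$. Since $P$ is quadratic, \eqref{Eq: Taylor} yields $R(\xi)\ge-(c_1+\theta)|\xi|^2\ge-2c_1|\xi|^2$.
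\item If $r_f\le|\xi|\le t$, then $|R(\xi)|\le2\eta_f+2\operatorname{Lip}(f)|A'-A|+|S_0|\le C_f\rho$. By \eqref{Eq: rho} this is at most $c_1|\xi|^2$.
\item If $|\xi|\ge t$, then \eqref{Eq: WjLip} and \eqref{Eq: glued} give $|R(\xi)|\le(C\eta+C_f\rho)(1+|\xi|)^p$. By \eqref{Eq: rho} this is at most $c_1t^2(1+|\xi|)^p$ once $\eta/t^2$ is small.
\end{itemize}
In each range $-R(\xi)$ is bounded by the left side of \eqref{Eq: reserve}. So for all $\xi$,
\[
W_j(A'+\xi)-W_j(A')-(S_0+\nabla\Psi(A)):\xi\ \ge\ (\widetilde W_j-\Psi)(A+\xi)-(\widetilde W_j-\Psi)(A).
\]
The function $\widetilde W_j-\Psi-H_j$ is convex. Adding one of its subgradients at $A$ to $S_0+\nabla\Psi(A)$ and scaling back, we find that $2^jA'\in K_{2^jA}$.

By \eqref{Eq: close}, the set $2^{-j}K_{2^jA}$ is $\rho/(2C_N)$-dense in $\overline B(A,\rho)$. For $|B|\le M$ this ball contains $\overline B(A+2^{-j}B,\rho/2)$, and Lemma \ref{Lem: net} finishes the proof.
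\end{proof}

\subsection{Construction of admissible pairs}

Fix $M$, and let $H$ be given by Proposition \ref{Prop: H}. Define
\[
\cJ(A,A',S):=\sup_\xi\big[H(A+\xi)+S:\xi-W(A'+\xi)+W(A')\big]+(|A'|-2|A|)_+^p .
\]
Then, for all $\xi$,
\begin{equation}\label{Eq: pointwise}
W(A'+\xi)-W(A')-S:\xi\ \ge\ H(A+\xi)-\cJ(A,A',S).
\end{equation}
By \eqref{Eq: Hbounds}, \eqref{Eq: almostLip} and Young's inequality, the bracket is at most $C(1+|A|^p+|A'|^p+|S|^{p'})-c|\xi|^p$. So $\cJ$ is finite and continuous. Testing with $|\xi|=1$ shows that $\cJ\to\infty$ as $|S|\to\infty$, locally uniformly in $(A,A')$. Hence $\cJ_0:=\min_S\cJ$ is continuous. Taking $\xi=0$ and $S=0$, respectively, gives the two bounds
\begin{equation}\label{Eq: Jgrowth}
c(|A|^p+|A'|^p)-C\le\cJ_0(A,A')\le C(1+|A|^p+|A'|^p).
\end{equation}

\begin{lemma}[Cell problem]\label{Lem: cell}
For $|B|\le M$ and $\gamma>0$ there are $z,v\in C_c^\infty(Y;\R^n)$ and $S\in C_c^\infty(Y;\R^{n\times n})$ such that
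\[
\int_Y\cJ(\nabla z,B+\nabla v,S)\,dy<H^{\qc}(0)+\gamma .
\]
\end{lemma}

\begin{proof}
Regard $\cJ_0$ as a function on $\R^{2n\times n}$. Let $A$ be a contact point of $H$. By \eqref{Eq: dominate}, $\cJ_0(A,\cdot)=H(A)$ on $K_A$. Since $\cJ_0^{\qc}(A,\cdot)$ is separately convex, Proposition \ref{Prop: H} gives $\cJ_0^{\qc}(A,A+B)\le H(A)$. The function $A\mapsto\cJ_0^{\qc}(A,A+B)$ is quasiconvex, so Lemma \ref{Lem: contact} yields
\[
\cJ_0^{\qc}(0,B)\le H^{\qc}(0).
\]
Choose $z,v$ with $\int_Y\cJ_0(\nabla z,B+\nabla v)\,dy<H^{\qc}(0)+\gamma$. By uniform continuity, the desired inequality holds for some piecewise constant $S$. Finally, approximate $S$ boundedly and almost everywhere by fields in $C_c^\infty(Y)$.
\end{proof}

We can now prove the main result. Let
\[
C_*:=\max_{|B|\le M+1}\cJ(0,B,0)-H^{\qc}(0),
\]
a nonnegative constant that depends only on $W$ and $M$.

\begin{theorem}[Approximate controllability]\label{Thm: main}
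Let $W$ satisfy Assumption \ref{Assump: W}, let $\ud\in C_c^\infty(U;\R^n)$, and let $\ep>0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The setting is local.
\item[(ii)] The setting is nonlocal, $\|D\ud\|_\infty\le M$, and $\ep>C_*|\Om\setminus\Om_{-\de}|$.
\item[(iii)] The setting is nonlocal, $a_0=1$, and $s>s_0$, where $s_0<1$ depends on $W$, $\Om$, $\de$, $w_\de$, $\ud$ and $\ep$.
\end{enumerate}
Then there is a constant $C$ such that, for every small $h>0$, there is a pair $(u,g)\in\T_\ep$ of smooth compactly supported functions with
\[
\|u-\ud\|_\infty\le h,\qquad\|g\|_\infty\le C/h .
\]
In case \textup{(i)}, $\|\nabla u\|_p$ is bounded independently of $h$ and $\ep$.
\end{theorem}

\begin{proof}
Take $M\ge\|D\ud\|_\infty$. In case (iii) we take $M$ independent of $s$, which is possible because $c_{n,s}\le C(1-s)$. Let $\gamma\in(0,1)$. By Lemma \ref{Lem: cell} and compactness, there are $r\in(0,1)$ and a finite list of triples $(z,v,S)$ such that, for each $|B|\le M$, one of them satisfies
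\begin{equation}\label{Eq: robust}
\int_Y\sup_{|B'-B|\le r}\cJ(\nabla z,B'+\nabla v,S)\,dy<H^{\qc}(0)+\gamma .
\end{equation}
Extend these triples periodically. Choose finitely many disjoint cubes $Y_i=x_i+\ell_0Y\Subset U$ that cover $U$ up to measure $\gamma$ and satisfy $|D\ud-D\ud(x_i)|\le r/2$ on $Y_i$. Let $(z_i,v_i,S_i)$ be a triple for $B=D\ud(x_i)$. For $\ell=\ell_0/k$ with $k\in\mathbb N$, set
\[
(z_\ell,v_\ell,S_\ell)(x):=(\ell z_i,\ell v_i,S_i)\Big(\frac{x-x_i}{\ell}\Big)\quad\text{on }Y_i,
\]
and let these fields vanish elsewhere. Take $\tilde v_\ell$ and $g_\ell$ from Lemma \ref{Lem: lift}, and put $u_\ell=\ud+\tilde v_\ell$. The asserted bounds hold when $\ell^s$ is comparable to a small multiple of $h$. It remains to show that $(u_\ell,g_\ell)\in\T_\ep$ for all small $\ell$.

For small $\ell$ we have $|Du_\ell-D\ud-\nabla v_\ell|\le r/2$. So \eqref{Eq: robust} gives
\[
\int_U\cJ(\nabla z_\ell,Du_\ell,S_\ell)\,dx\le|U|H^{\qc}(0)+\gamma',\qquad\gamma':=(|\Om|+C_*)\gamma .
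\]
Together with \eqref{Eq: Jgrowth}, this proves the last assertion of the theorem. Integrating \eqref{Eq: pointwise} over $U$, we obtain for every $\psi\in X$
\begin{equation}\label{Eq: key}
\begin{aligned}
\cW_{g_\ell}(u_\ell+\psi)-\cW_{g_\ell}(u_\ell)\ \ge\ &\int_U\big[H(\nabla z_\ell+D\psi)-H^{\qc}(0)\big]dx\\
&+\int_{\Om\setminus U}\big[W(Du_\ell+D\psi)-W(Du_\ell)\big]dx-\gamma'.
\end{aligned}
\end{equation}

\textbf{Cases (i) and (ii).} On $\Om\setminus U$ we have $z_\ell=0$ and $|Du_\ell|\le M+1$. There we apply \eqref{Eq: pointwise} with $A=S=0$. The right side of \eqref{Eq: key} is then at least
\[
\int_\Om\big[H(\nabla z_\ell+D\psi)-H^{\qc}(0)\big]dx-C_*|\Om\setminus U|-\gamma'.
\]
By (N1), $\nabla z_\ell+D\psi$ is the gradient of a function in $W^{1,p}_0(\Om)$, so the integral is nonnegative. It suffices to choose $\gamma$ with $\gamma'\le\ep-C_*|\Om\setminus U|$.

\textbf{Case (iii).} Fix $\gamma$ with $\gamma'\le\ep/2$. Suppose the claim fails along a sequence $s_k\to1$. For each $k$ there are then arbitrarily small $\ell$ with $(u_\ell,g_\ell)\notin\T_\ep$. By (N4) and Lemma \ref{Lem: lift}, we can choose such $\ell_k$ so that $Du_{\ell_k}\to0$ uniformly on $\Om\setminus U$; here we use that $\ud$ has compact support in $U$. By \eqref{Eq: key}, there are $\psi_k$ for which the two integrals in \eqref{Eq: key} add up to at most $-\ep/2$.

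The list of triples does not depend on $s$, so the fields $\nabla z_{\ell_k}$ are uniformly bounded. Coercivity and (N2) then bound $D\psi_k$ and $\psi_k$ in $L^p$. By (N4), $D\psi_k\to0$ almost everywhere in $\Om\setminus U$. By Fatou's lemma, the second integral has a nonnegative lower limit.

By (N1), a subsequence of $\nabla z_{\ell_k}+D\psi_k$ converges weakly in $L^p$ to $\nabla z$, where $z\in W^{1,p}_0(\Om)$ and $\nabla z=0$ almost everywhere outside $U$. By weak lower semicontinuity \cite{Dac}, the lower limit of the first integral is at least
\[
\int_U\big[H^{\qc}(\nabla z)-H^{\qc}(0)\big]dx=\int_\Om\big[H^{\qc}(\nabla z)-H^{\qc}(0)\big]dx\ge0 .
\]
This is a contradiction.
\end{proof}

For the mass-normalized kernels of \cite{CKS2} one has $\|D\ud\|_\infty\le\|\nabla\ud\|_\infty$. On a Lipschitz domain, (ii) then holds whenever $\ep>C\de$, with $C$ independent of $\de$ and $s$.

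\subsection{Exact minimizers and sharpness}

\begin{corollary}[Density of global minimizers]\label{Cor: exact}
In the local setting, let $\ud\in L^p(\Om;\R^n)$ and $h>0$. Then there are $g\in C_c^\infty(\Om;\R^n)$ and $\ep>0$ such that \emph{every} $u$ with $(u,g)\in\T_\ep$ satisfies $\|u-\ud\|_p<h$. In particular, if $W$ is quasiconvex, the global minimizers of the functionals $\cW_g$, $g\in C_c^\infty$, form a dense subset of $L^p(\Om;\R^n)$.
\end{corollary}

\begin{proof}
We may assume that $\ud\in C_c^\infty$. Let $\Theta(A)=\kappa(1+|A|^2)^{p/2}$ with $\kappa>0$ small. Apply Theorem \ref{Thm: main} to $W-\Theta$. This gives a pair $(u_0,g_0)$, admissible for that density, with $\|u_0-\ud\|_p<h/2$ and $\|\nabla u_0\|_p\le C$, where $C$ is independent of $\ep$. For $g:=g_0-\dv(\nabla\Theta(\nabla u_0))$ and $\psi\in X$,
\[
\cW_g(u_0+\psi)-\cW_g(u_0)\ge cI-\ep,\qquad I:=\int_\Om(1+|\nabla u_0|+|\nabla\psi|)^{p-2}|\nabla\psi|^2dx .
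\]
If $(u_0+\psi,g)\in\T_\ep$, then $I\le2\ep/c$. For $p\ge2$ we have $\|\nabla\psi\|_p^p\le I$. For $p<2$, H\"older's inequality gives $\|\nabla\psi\|_p^2\le CI(1+\|\nabla\psi\|_p)^{2-p}$. In both cases $\|\psi\|_p<h/2$ when $\ep$ is small. If $W$ is quasiconvex, minimizers exist by the direct method.
\end{proof}

In the nonlocal setting some condition on $\ep$ is necessary, and (ii) has the right order.

\begin{proposition}[Obstruction from the collar]\label{Prop: collar}
Let $\Om$ be the unit ball, $p=2$, $W(A)=(|A|-1)^2$, and $\ud=0$. Fix $s\in(0,1)$, and for $\de<\frac12$ let $w_\de$ be a positive multiple of $w_1(\cdot/\de)$. There are $c,C>0$, independent of $\de$, such that $\ud$ is an $L^2$ limit of admissible states if $\ep>C\de$, and is not such a limit if $\ep<c\de$.
\end{proposition}

\begin{proof}
The first assertion is Theorem \ref{Thm: main}(ii) with $M=0$. For the second, let $(u_k,g_k)\in\T_\ep$ and $u_k\to0$ in $L^2$. By \eqref{Eq: necessary}, for every $\psi\in X$,
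\[
\ep\ge\int_\Om\big(|Du_k+D\psi|+|Du_k-D\psi|-2|Du_k|\big)dx-\|D\psi\|_2^2 .
\]
The integrand is nonnegative, and $Du_k\to0$ almost everywhere outside $U$ by (N4). We apply Fatou's lemma and optimize over multiples of $\psi$ to get
\begin{equation}\label{Eq: collar}
\ep\ge\|D\psi\|_{L^1(\Om\setminus U)}^2\big/\|D\psi\|_2^2 .
\end{equation}
Choose $m\ge c\de^{1-n}$ points $x_i\in U$ at distance $b_0\de/4$ from $\partial U$ and at mutual distance at least $4\de$. Take $\psi=\sum_i\varphi((\cdot-x_i)/\de)\,e_1$, where $0\le\varphi\in C_c^\infty(B(0,b_0/8))$ is not zero. Up to a constant factor, $D\psi$ is the sum of the disjointly supported functions $G((\cdot-x_i)/\de)$, with $G=D^s_1(\varphi e_1)$. The defining formula shows that $D^s_1\varphi(x)\cdot x<0$ for $b_0/8<|x|<7b_0/8$. After scaling and translation to $x_i$, a fixed cap of this annulus lies in $\Om\setminus U$. The right side of \eqref{Eq: collar} is therefore at least $cm\de^n\ge c\de$.
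\end{proof}

\begin{remark}[Dependence on the state]
The densities in \cite{Sik} may also depend on $u$, and then $p=2$ is a dividing exponent. In the local setting, add $\int_\Om V(u)\,dx$ to $\cE$, where $V$ is continuous and $0\le V(y)\le C(1+|y|^p)$.

If $p>2$, the pairs $(u,g)$ of Theorem \ref{Thm: main} still exist. Indeed, uniform continuity and Poincar\'e's inequality give a constant $K$ with
\[
\int_\Om\big[V(u+\psi)-V(u)\big]dx\ge-\frac\ep2-K\|\nabla\psi\|_2^2\qquad\text{whenever }\|u-\ud\|_\infty\le1 .
\]
Apply the theorem to $W-K|\cdot|^2$ with tolerance $\ep/2$, and add $-2K\Delta u$ to the load.

If $p\le2$, take $W=|A|^p$ and $V(y)=\Gamma e^{-|y|^2}$. Then $\Delta^2_\xi W\le2|\xi|^p$. If $0$ were an $L^p$ limit of admissible states, \eqref{Eq: necessary} would give $\ep\ge\Gamma\int_\Om(1-e^{-|\psi|^2})\,dx-\|\nabla\psi\|_p^p$ for all $\psi\in X$. This is false for large $\Gamma$.
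\end{remark}

\section{Asymptotic analysis as $\la\to0^+$}\label{Sec: asymptotics}

The next lemma shows that the load size $1/h$ in Theorem \ref{Thm: main} cannot be improved when $\ep<\tau(\ud)$.

\begin{lemma}[Accuracy versus load]\label{Lem: tradeoff}
Let $\ud\in X$. Every $(u,g)\in\T_\ep$ satisfies
\begin{equation}\label{Eq: tradeoff}
\cE(u)-\cE^{**}(\ud)-\ep\ \le\ \|g\|_{p'}\|u-\ud\|_p\ \le\ \la^{-1/p'}\cF_\la(u,g).
\end{equation}
In particular, $\liminf\|g_k\|_{p'}\|u_k-\ud\|_p\ge\tau(\ud)-\ep$ whenever $(u_k,g_k)\in\T_\ep$ and $u_k\to\ud$ in $L^p$.
\end{lemma}

\begin{proof}
We have $\cE^{**}(\ud)\ge m_g+\langle g,\ud\rangle\ge\cE(u)-\ep-\langle g,u-\ud\rangle$. Now apply the inequalities of H\"older and Young. The last assertion follows from $\liminf\cE(u_k)\ge\overline{\cE}(\ud)$.
\end{proof}

\begin{theorem}[Scaling law]\label{Thm: law}
Let $\ud\in C_c^\infty(U;\R^n)$, $\tau=\tau(\ud)$, and $\ep>0$.
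\begin{enumerate}
\item[(a)] If $\ep>\tau$, then $j_\ep(\la)\le C\la$.
\item[(b)] If $\ep<\tau$ and one of \textup{(i)--(iii)} in Theorem \ref{Thm: main} holds, then
\[
\tau-\ep\ \le\ \liminf_{\la\to0^+}\frac{j_\ep(\la)}{\la^{1/p'}}\ \le\ \limsup_{\la\to0^+}\frac{j_\ep(\la)}{\la^{1/p'}}\ <\ \infty .
\]
Moreover, any pairs $(u_\la,g_\la)\in\T_\ep$ with $\cF_\la(u_\la,g_\la)\le2j_\ep(\la)$ satisfy
\[
\|u_\la-\ud\|_p\asymp\la^{1/(pp')},\qquad\|g_\la\|_{p'}\asymp\la^{-1/(pp')} .
\]
The states $u_\la$ converge to $\ud$ weakly in $X$, and no subsequence converges strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the definition of $\tau$, there is $g$ with $\overline{\cE}(\ud)-\langle g,\ud\rangle-m_g<\ep$. Take $u_k\to\ud$ in $L^p$ with $\cE(u_k)\to\overline{\cE}(\ud)$. Then $(u_k,g)\in\T_\ep$ for large $k$, and so $j_\ep(\la)\le\la\|g\|_{p'}^{p'}/p'$.

(b) Theorem \ref{Thm: main} gives $j_\ep(\la)\le C(h^p+\la h^{-p'})$. Since $p+p'=pp'$, the choice $h=\la^{1/(pp')}$ yields $j_\ep(\la)\le C\la^{1/p'}$. Consequently,
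\[
\|u_\la-\ud\|_p\le C\la^{1/(pp')},\qquad\|g_\la\|_{p'}\le C\la^{-1/(pp')} .
\]
By Lemma \ref{Lem: tradeoff}, the product of these two norms has lower limit at least $\tau-\ep$. This gives the reverse bounds on both norms. Applied to pairs of cost at most $(1+\la)j_\ep(\la)$, it also gives the lower bound on $j_\ep$.

By \eqref{Eq: tradeoff}, the energies $\cE(u_\la)$ are bounded, so $u_\la\rightharpoonup\ud$ in $X$. Strong convergence of a subsequence would give $\tau\le\ep$ by \eqref{Eq: necessary}.
\end{proof}

\section{Concluding remarks}\label{Sec: conclusion}

For the local energies considered here, nonconvexity puts no restriction on the targets that can be tracked. It changes the price: below the threshold $\tau$, the optimal controls are unbounded, and the optimal cost has the exponent $1/p'$. The nonlocal problems obey the same law in both localization regimes, although the wavelength $h^{1/s}$ used in the construction depends on $s$.

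Three questions remain open. First, we do not know whether \eqref{Eq: semiconcave} can be dropped. It excludes convex kinks that persist at infinity, as in $|A|^2+\Gamma|\det A|$, and Step 3 of Proposition \ref{Prop: H} cannot move the contact set off such kinks. Second, for $\ep=0$ we have density and the lower bound of Lemma \ref{Lem: tradeoff}, but no matching upper bound. Third, the density in Proposition \ref{Prop: collar} is not quasiconvex. It would be interesting to decide whether the collar can also obstruct controllability for a quasiconvex one.

\end{document}
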